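# Chasing Streams of Any Length: Termination and Growth for Local Metric LARS⁺ Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study chase termination for LARS⁺, the stream reasoning language with existential rules of Urbani, Krötzsch, and Eiter. Their time-aware criterion certifies one timeline at a time, disregards window bounds, and guarantees only doubly exponential data complexity. We give a strictly more general criterion. One computable horizon settles it for all finite timelines if the program is *metric* (only constants are added to time points) and *local* (each existential head covers a bounded time span). For such programs, the resulting bound on the chase size is polynomial, exponential, doubly exponential, or infinite, and the case can be computed. The bound is attained, on inputs over arbitrary predicates, if rule bodies constrain their frontier variables separately. If either metricity or locality is dropped, it is undecidable whether the criterion holds on all timelines.

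## 1 Introduction

Monitoring applications often need names for things that do not appear in their input, such as incidents or unidentified objects. Urbani, Krötzsch, and Eiter (2022) provide these names in LARS⁺, which adds existential rules to the stream reasoning framework LARS (Beck, Dao-Tran, and Eiter 2018). For example, let $P_n$ be the program

$$\boxplus^n\Diamond\,\mathsf{alarm}(X)\to\exists Z.\,\mathsf{follows}(Z,X)\wedge\mathsf{incident}(Z)\tag{1}$$

$$@_T\,\mathsf{incident}(Y)\wedge U{=}T{+}1\to @_U\,\mathsf{alarm}(Y).\tag{2}$$

It opens an incident for every recent alarm, and each incident raises an alarm of its own one step later.

Queries over such programs are answered with the *chase*, which may run forever. The main decidability result of Urbani et al., their Theorem 4, states that the chase terminates on a given timeline if the program is *temporally weakly acyclic* (TLWA) over that timeline. This leaves three gaps. First, the test forgets window bounds, and it rejects $P_n$ on every timeline with at least two points. Second, it must be repeated whenever the timeline grows. Third, query answering for TLWA programs is 2ExpTime-complete in data complexity, and the only tractable class of programs that they identify ignores time altogether.

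Related work addresses different questions. Lanzinger et al. (2023) add existential rules to DatalogMTL, where weak acyclicity gives decidability under a modified semantics. Wałęga, Zawidzki, and Cuenca Grau (2021) study finite materialisation in DatalogMTL without value invention. For static data, joint acyclicity (Krötzsch and Rudolph 2011) generalises weak acyclicity (Fagin et al. 2005), and Hanisch and Krötzsch (2024) use its dependency graph to separate exponential from doubly exponential chase growth.

We apply joint acyclicity to a grounding that keeps the windows. For one timeline, this is a direct adaptation of known ideas. Our main contribution is the analysis of all timelines at once:

- We define *temporal joint acyclicity* (TJA), which ensures termination and strictly generalises TLWA. On inputs over arbitrary predicates, it is also necessary for termination if all rules are separable or simple linear.
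- For local metric programs, we reduce TJA over all timelines to TJA over one. We also compute whether the associated bound on the chase size is polynomial, exponential, or doubly exponential. This gives classes with PTime-, ExpTime-, and 2ExpTime-complete data complexity.
- For all metric programs, we show that TLWA over all timelines is PSpace-complete.
- We show that TJA over all timelines is undecidable if locality or metricity is dropped.

## 2 LARS⁺

We recall the language of Urbani et al. in a form that suits our proofs.

**Syntax.** Terms are *abstract* (variables, constants, nulls) or *temporal* (time variables and natural numbers, written in binary). An *arithmetic atom* is $t_1\le t_2$ or $t_1=t_2+t_3$ for temporal terms $t_i$. The other atoms are

$$b\qquad @_Tb\qquad \boxplus^n@_Tb\qquad \boxplus^n\Diamond b\qquad \boxplus^n\Box b,$$

where $T$ is a temporal term, $n\in\mathbb N$, and $b$ is $\top$ or a null-free atom with abstract arguments.

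A *rule* is $\beta\to\exists\mathbf z.\,\eta$, where $\beta$ and $\eta$ are conjunctions of atoms, $\eta$ uses only the first two forms above, and $\mathbf z$ lists the abstract variables that occur in $\eta$ only. The *frontier* consists of the abstract variables that occur in both $\beta$ and $\eta$. A *program* is a finite set of rules with pairwise disjoint variables. A *Boolean conjunctive query* (BCQ) is an existentially closed conjunction of atoms.

**Semantics.** A stream on the *timeline* $[0,h]$ is a set of facts $p_t(\mathbf a)$ with $t\le h$. We call $h$ the *horizon*. An *input* is a finite null-free stream, and a *data stream* is an input that uses no predicate from a rule head. We give the meaning of rules by instantiating time, reading windows as the rewriting of Urbani et al. does.

**Definition 1.** In a rule $r$, replace each $\boxplus^n\Diamond b$ by $\boxplus^n@_Ub$ with a fresh $U$, and let $C$ be a fresh variable for the current time. Let $\theta$ map $C$ and the time variables of $r$ to $[0,h]$, such that all arithmetic atoms hold, all indices of $@$ are at most $h$, and $\theta(C)-n\le\theta(T)\le\theta(C)$ for each atom $\boxplus^n@_Tb$. The *$h$-instance* of $r$ under $\theta$ is obtained by replacing

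- $b$ by $b_{\theta(C)}$,
- $@_Tb$ and $\boxplus^n@_Tb$ by $b_{\theta(T)}$,
- $\boxplus^n\Box b$ by all $b_t$ with $\max(0,\theta(C)-n)\le t\le\theta(C)$,

and deleting arithmetic and $\top$-atoms. Its *stamp* $\tau$ is the tuple of values of the time variables in the head, where $C$ counts as one of them if some head atom has no $@$.

The head of an instance depends only on the rule and the stamp. We skolemise it by replacing each existential variable $Z$ with $f_{Z,\tau}(\mathbf y)$, where $\mathbf y$ is the frontier. Ground terms other than constants are *nulls*. For an input $D$ on $[0,h]$, $\mathsf{chase}(P,D)$ is the closure of $D$ under the skolemised $h$-instances of $P$. It *terminates* if it is finite. It is a universal model, so a BCQ is entailed at a time point iff it holds there in the chase.

Urbani et al. run the skolem chase on a rewriting of $P$ in which auxiliary rules without existential variables evaluate the windows. As their semantics prescribes, we ignore rules whose head names a point outside the timeline. Every application of a rewritten rule then corresponds to an application of an $h$-instance and names its nulls in the same way. Hence their chase terminates whenever ours does.

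## 3 Joint Acyclicity with LARS⁺

A *position* $\langle p,i,t\rangle$ is the $i$-th argument of $p_t$. For an instance $\rho$, let $\mathsf{bpos}_\rho(Y)$ and $\mathsf{hpos}_\rho(Y)$ be the sets of body and head positions of a variable $Y$.

We first recall TLWA. The program $\mathsf{wfree}(P)$ results from $P$ by replacing $\boxplus^n\Box b$ with $b$, $\boxplus^n@_Tb$ with $@_Tb$, and $\boxplus^n\Diamond b$ with $@_Ub$ for a fresh $U$. The graph $W_h(P)$ has positions as vertices. For each $h$-instance of $\mathsf{wfree}(P)$ and each body position $\pi$ of a frontier variable $Y$, it has *normal* edges from $\pi$ to the head positions of $Y$, and *special* edges from $\pi$ to the positions of the existential variables. Then $P$ is TLWA over $[0,h]$ if no cycle of $W_h(P)$ contains a special edge. (Urbani et al. also keep instances that name a point beyond $h$. This only adds edges, and makes no difference once $h$ exceeds all numbers in $P$.)

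Our criterion keeps the windows, and lets a null pass through a variable only if it can reach all body positions of that variable.

**Definition 2.** The vertices of $G_h(P)$ are the pairs $v=(Z,\tau)$, where $Z$ is an existential variable and $\tau$ is the stamp of an $h$-instance of its rule. The *seeds* of $v$ are the head positions of $Z$ in such an instance. Let $\Omega_h(v)$ be the least set that contains the seeds and satisfies

$$\mathsf{bpos}_\rho(Y)\subseteq\Omega_h(v)\ \Longrightarrow\ \mathsf{hpos}_\rho(Y)\subseteq\Omega_h(v)\tag{3}$$

for all $h$-instances $\rho$ of $P$ and all frontier variables $Y$ of $\rho$.

Let $Y_1,\dots,Y_k$ be the frontier of the rule of $Z$. We call $k$ the *arity* of $v$. A *production* of $v$ is a tuple $(u_1,\dots,u_k)$ of vertices and symbols $*$, such that a single $h$-instance $\rho$ of this rule with stamp $\tau$ satisfies $\mathsf{bpos}_\rho(Y_i)\subseteq\Omega_h(u_i)$ for all $u_i\neq *$. There is an edge $u\to v$ if $u$ occurs in a production of $v$.

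The program $P$ is *temporally jointly acyclic* (TJA) over $[0,h]$ if $G_h(P)$ is acyclic.

**Example 1.** In $G_h(P_n)$, the vertices are $(Z,t)$ for $t\le h$. The only $\mathsf{alarm}$-position that can lie in $\Omega_h(Z,t)$ has time $t+1$. Thus $(Z,t)\to(Z,t')$ iff $t<t'\le t+n+1$, and $P_n$ is TJA over every timeline. For $h\ge1$, however, $W_h(P_n)$ has a special edge from $\langle\mathsf{alarm},1,1\rangle$ to $\langle\mathsf{incident},1,0\rangle$ and a normal edge back.

Productions also bound the size of the chase. Put $\mathsf{top}(f_v(\dots))=v$, and $\mathsf{top}(c)=*$ for a constant $c$. Constants are *admissible*. A null $f_v(s_1,\dots,s_k)$ is *admissible* if all $s_i$ are admissible and $(\mathsf{top}(s_1),\dots,\mathsf{top}(s_k))$ is a production of $v$. We write $N_P(h,d)$ for the number of admissible nulls for horizon $h$ over $d$ constants.

**Definition 3.** A rule is *separable* if, in every body atom with an occurrence of a frontier variable, all other arguments are variables that occur only once in the rule, and there are no other arguments in the case of a $\Box$-atom. A program is separable if all its rules are. A rule is *simple linear* if its body has exactly one atom besides arithmetic and $\top$-atoms, this is not a $\Box$-atom, and its arguments are distinct variables.

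Separable rules may use all window operators and may join a frontier variable across many atoms and time points. For a finite nonempty set $\Delta$ of constants that includes those of $P$, the *full input* $F_{h,\Delta}$ contains all facts on $[0,h]$ over $\Delta$ and the predicates of $P$. This is a version of the critical instance of Marnette (2009). Like universal termination, our exactness results allow inputs over all predicates. They transfer to data streams if one adds rules that copy a fresh predicate into each predicate of $P$.

**Proposition 1.** *If $P$ and an input $D$ on $[0,h]$ together use at most $d$ constants, then $\mathsf{chase}(P,D)$ has at most $N_P(h,d)$ nulls. If $P$ is separable, then $\mathsf{chase}(P,F_{h,\Delta})$ has exactly $N_P(h,|\Delta|)$ nulls.*

**Theorem 1.** *Let $P$ be a program and $h$ a horizon.*

1. *If $P$ is TJA over $[0,h]$, then the chase terminates for all inputs on $[0,h]$.*
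2. *If $P$ is TLWA over $[0,h]$, then it is TJA over $[0,h]$. The converse fails for every $h\ge1$.*
3. *If each rule of $P$ is separable or simple linear, then the converse of item 1 holds.*

Items 1 and 2 imply Theorem 4 of Urbani et al. Item 3 is a temporal counterpart of the result of Calautti, Gottlob, and Pieris (2015) that weak acyclicity is exact for simple linear rules.

## 4 Decidability

A program is usually written before the length of the stream is known. We therefore ask whether it is TJA over *all* timelines, and how $N_P$ grows with $h$.

**Definition 4.** A program is *metric* if $t_2$ or $t_3$ is a number in each of its atoms $t_1=t_2+t_3$. It is *local* if there is a bound, independent of $h$, on the difference between any two entries of a stamp of a rule with existential variables.

Locality can be expressed in Presburger arithmetic, so it is decidable and the bound is computable. It holds in particular if every existential head uses at most one time variable, counting $C$. Rule bodies may still relate arbitrarily distant time points, and rules may derive facts about the past. All examples and both experimental scenarios of Urbani et al. are local and metric. Our main result is as follows.

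**Theorem 2.** *Given a local metric program $P$, one can compute a horizon $H$ such that $P$ is TJA over all timelines iff it is TJA over $[0,H]$. If it is not, then $N_P(h,d)$ is infinite for all $h\ge H$ and $d\ge1$. If it is, then $P$ has exactly one of the following types, and the type is computable:*

- *type 0: $N_P(h,d)\le(h+d)^{O(1)}$;*
- *type 1: $2^{\Omega(h)}\le N_P(h,d)\le(h+d)^{h^{O(1)}}$;*
- *type 2: $2^{2^{\Omega(h)}}\le N_P(h,d)\le(h+d)^{2^{O(h)}}$.*

*The bounds hold for all $d\ge2$ and all sufficiently large $h$, with constants that depend only on $P$.*

By Proposition 1, the upper bounds hold for the chase on every input. For separable local metric programs, the theorem classifies the actual worst-case size of the chase. In particular, no such program has a growth rate like $h^{\log h}$ or $2^{2^{\sqrt h}}$.

**Example 2** (cont'd). The programs $P_n$ are separable, local, and metric. Let $x_t$ count the admissible nulls with stamp $t$. For $P_0$, we have $x_t=d+x_{t-1}$, so it has type 0. For $P_1$, we have $x_t=d+x_{t-1}+x_{t-2}$, so widening the window by one point leads to type 1. Replacing (1) by

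$$\mathsf{alarm}(X)\wedge\mathsf{alarm}(X')\to\exists Z.\,\mathsf{merges}(Z,X,X')\wedge\mathsf{incident}(Z)$$

gives $x_t=(d+x_{t-1})^2$ and type 2.

The proof shows that the union of all $G_h(P)$ is periodic outside an initial segment. We fold it into a weighted graph with finitely many vertices and read the type off its strongly connected components.

For data complexity, the program and the query are fixed, and streams list all their time points, as in Urbani et al. Their tractable class $\mathbf L^+_{\mathsf{LWA}}$ consists of the programs that are weakly acyclic after all temporal information is erased.

**Theorem 3.** *For local metric programs of type 0, 1, and 2, the data complexity of BCQ answering is in PTime, ExpTime, and 2ExpTime, respectively. For each type, some program and query are hard for the respective class. Every local metric program in $\mathbf L^+_{\mathsf{LWA}}$ has type 0.*

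The last inclusion is strict, as $P_0$ shows. Programs of type 0 may build chains of nulls that are as long as the stream.

For the original criterion, locality is not needed and we can determine the complexity. It stays within the PSpace bound that Urbani et al. give for a single timeline.

**Theorem 4.** *Given a metric program $P$, one can compute a horizon $H'\le2^{O(|P|)}$ such that $P$ is TLWA over all timelines iff it is TLWA over $[0,H']$. Deciding this property for metric programs is PSpace-complete.*

Neither restriction in Theorem 2 can be omitted. Nor can TJA be replaced by actual termination, even for *guarded* programs, in which each rule has a body atom containing all abstract variables of its body.

**Theorem 5.** *It is undecidable whether the chase terminates for all inputs on all timelines, for each of the following classes:*

1. *local separable programs;*
2. *metric separable programs;*
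3. *local metric guarded programs.*

*TJA over all timelines is undecidable for classes 1 and 2, and TLWA over all timelines is undecidable for class 1.*

## 5 Limitations and Conclusion

For programs that are not separable, $N_P$ may overestimate the chase. The type describes the size of this bound, so a particular query can be easier than the type suggests. The problem in Theorem 2 is PSpace-hard (Appendix C), but we have not determined its exact complexity, and the horizon $H$ from our proof is too large for direct use.

**Conclusion.** For a local metric LARS⁺ program, one static test decides whether it is TJA on every finite timeline. If it is, the test also yields a polynomial, exponential, or doubly exponential bound on the cost of reasoning. Natural next steps are smaller horizons for rules that only propagate forward in time, and exact growth rates for simple linear programs.

## A Proofs Section 3

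**Lemma 1.** *For an input $D$ on $[0,h]$, every null $s$ of $\mathsf{chase}(P,D)$ is admissible and occurs only at positions in $\Omega_h(\mathsf{top}(s))$.*

*Proof.* We use induction on rule applications. Let an instance $\rho$ be applied with a match $\sigma$. If a frontier variable $Y$ is mapped to a null $s$, then $s$ occurs at all of $\mathsf{bpos}_\rho(Y)$. By induction, this set lies in $\Omega_h(\mathsf{top}(s))$, and by (3) so does $\mathsf{hpos}_\rho(Y)$. The same inclusions show that the tops of the frontier values form a production. Hence the nulls for the existential variables are admissible, and the application puts them at their seeds. ∎

**Lemma 2.** *Let each rule of $P$ be separable or simple linear. In $\mathsf{chase}(P,F_{h,\Delta})$:*

- *(a) every vertex of $G_h(P)$ is the top of some null;*
- *(b) every null $s$ occurs at all positions in $\Omega_h(\mathsf{top}(s))$;*
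- *(c) if $s$ is a null and $\mathsf{top}(s)\to v$, then $s$ is an argument of a null with top $v$.*

*Proof.* Every instance has a match in the full input, which gives (a).

Suppose that $s$ occurs at all of $\mathsf{bpos}_\rho(Y)$ for a frontier variable $Y$. We claim that $\rho$ has a match with $Y\mapsto s$. For a simple linear rule, any fact with $s$ at the position of $Y$ is such a match. For a separable rule, the atoms of $\rho$ that contain $Y$ can be matched independently, since their other arguments are variables that occur nowhere else. The remaining atoms are matched in the full input.

A null occurs at its seeds once it is created, so the claim gives (b) by induction along (3). Then (b) and the claim give (c). ∎

*Proof of Proposition 1.* The upper bound is Lemma 1. Let $P$ be separable. We show by induction on depth that every admissible null $f_v(s_1,\dots,s_k)$ over $\Delta$ occurs in the chase.

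Let $\rho$ witness its production. Each $s_i$ occurs at all of $\mathsf{bpos}_\rho(Y_i)$. For constants, this holds in the full input. For nulls, it follows from the induction hypothesis and Lemma 2(b). By separability, each atom containing some $Y_i$ can be matched independently with $Y_i\mapsto s_i$. The other atoms share no variable with these, and are matched in the full input. The resulting match creates the null. ∎

*Proof of Theorem 1.* (1) If $G_h(P)$ is acyclic, the depth of admissible nulls is bounded by its number of vertices. There are thus finitely many of them, and Lemma 1 applies.

(2) An assignment that yields an $h$-instance $\rho$ of $P$ also yields an $h$-instance of $\mathsf{wfree}(P)$. The latter has the same head and frontier, and its body is a subset of the body of $\rho$. So each frontier variable $Y$ of $\rho$ has a body position with normal edges to all of $\mathsf{hpos}_\rho(Y)$ and special edges to all positions of existential variables of $\rho$.

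By induction along (3), each position in $\Omega_h(u)$ is reachable in $W_h(P)$ from a seed of $u$. Consequently, if $u\to v$, then some seed of $u$ reaches *every* seed of $v$ by a path that ends in a special edge. A cycle in $G_h(P)$ therefore yields a cycle through a special edge in $W_h(P)$. Example 1 refutes the converse.

(3) If $G_h(P)$ has a cycle, Lemma 2(a) and (c) give nulls of unbounded depth. ∎

## B Proofs Section 4

This appendix proves Theorem 2. It draws on several known ideas: the periodicity of temporal Datalog (Chomicki and Imieliński 1988), the folding of unary automatic graphs (see Khoussainov, Liu, and Minnes 2008), and the role of zero-weight cycles in periodic dependency graphs (Karp, Miller, and Winograd 1967). Condition (C2) below adapts the notion of confluence of Hanisch and Krötzsch (2024).

### B.1 Periodicity

For $B\ge1$, the *level* of a number $t$ is $\lfloor t/B\rfloor$. A relation on $\mathbb N$ is *$B$-elastic* if the following holds for every tuple and every $j\ge0$: if no entry has level $j$, then adding $B$ to all entries of level above $j$ does not change whether the tuple is in the relation.

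**Lemma 3.** *Let $R(\mathbf x,h)$ be $B$-elastic and preserved under increasing $h$. Let $R^\infty(\mathbf x)$ mean that $R(\mathbf x,h)$ holds for some $h$. Then:*

- *(a) $R^\infty$ is $B$-elastic;*
- *(b) if $R^\infty(\mathbf x)$ holds and all entries of $\mathbf x$ have level at most $k$, then $R(\mathbf x,h)$ holds for all $h\ge(k+2)B$.*

*Proof.* $R^\infty(\mathbf x)$ holds iff $R(\mathbf x,h)$ holds for all large $h$, which gives (a). In (b), no entry of $(\mathbf x,h)$ has level $k+1$. So $R(\mathbf x,h)$ is equivalent to $R(\mathbf x,h+iB)$ for every $i\ge0$. ∎

Fix a local metric program $P$, and write $G_h$ for $G_h(P)$. A *fork* of $G_h$ is a triple $(u,u',v)$ such that some production of $v$ has $u$ and $u'$ in two different places. We allow $u=u'$. Every $h$-instance is an $(h{+}1)$-instance, so vertices, edges, and forks persist when $h$ grows. Let $G_\infty$ have the vertices, edges, and forks of all $G_h$.

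We identify a vertex $(Z,\tau)$ with $(q,t)$. Here $t$ is the least entry of $\tau$, or $0$ if $\tau$ is empty, and $q$ consists of $Z$ and the offsets of the entries from $t$. By locality, $q$ ranges over a computable finite set $Q$.

**Lemma 4.** *One can compute $B$ such that, for all $q,q',q''\in Q$, the following relations are $B$-elastic:*

$$\{(t,t',h)\mid (q,t)\to(q',t')\text{ in }G_h\},$$

$$\{(t,t',t'',h)\mid ((q,t),(q',t'),(q'',t''))\text{ is a fork of }G_h\}.$$

*Proof.* We define the relations in weak monadic second-order logic over $(\mathbb N,<)$. A set of positions is represented by one subset of $[0,h]$ for each predicate argument. Since $P$ is metric, the conditions on $\theta$ in Definition 1 use only order and addition of constants, and are thus first-order definable. A $\Box$-atom needs one bounded universal quantifier. So it is first-order expressible that a set of positions contains the seeds of $(q,t)$ and satisfies (3). The set $\Omega_h(q,t)$ is the intersection of all such sets. Vertices, edges, and forks are now defined by quantifying existentially over $\theta$.

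Encode a tuple as the word whose $i$-th letter is the set of coordinates with value $i$, for $i$ from $0$ to the largest entry. By the theorem of Büchi (1960), one can compute for each definable relation a deterministic finite automaton that accepts its encodings. Let $s$ bound the numbers of states of our finitely many automata, and put $B=s!$. From any state, reading $B$ empty letters and reading $2B$ empty letters lead to the same state. The operation in the definition of elasticity either leaves the word unchanged or replaces $B$ consecutive empty letters by $2B$. ∎

We now write $(q,t)$ as $(a,k)$, where $k$ is the level of $t$ and $a=(q,t\bmod B)$ is its *class*. There are $m=|Q|B$ classes. Lemmas 3 and 4 give the following facts about $G_\infty$.

- **(E1)** An edge or fork with only positive levels remains one under any common shift that keeps its levels positive.
- **(E2)** Whether $(a,k)\to(b,k')$ depends only on $a$ and $b$, on which of $k,k'$ are zero, and on $k'-k$ truncated to $[-2,2]$.
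- **(E3)** An edge or fork with levels at most $k$ belongs to $G_h$ for all $h\ge(k+2)B$.

### B.2 The horizon

The next lemma uses the standard hill-cutting argument for one-counter automata (see Chistikov et al. 2015). We state it in a form that also serves for Theorem 4.

**Lemma 5.** *Let $K_0\subseteq K_1\subseteq\cdots$ be graphs with vertices in $Q\times\mathbb N$, with a growing set of marked edges. Suppose that the relations in $(t,t',h)$ for edges and for marked edges are $B$-elastic for each pair of elements of $Q$. There is $H=O(|Q|^4B^5)$, computable from $|Q|$ and $B$, such that if some $K_h$ has a cycle through a marked edge, then so does $K_H$.*

*Proof.* Facts (E1)–(E3) hold for the edges and marked edges of $K_\infty=\bigcup_hK_h$. By (E1), we can shift the cycle down until it contains a vertex $v$ of level at most 1.

By (E2), walks in $K_\infty$ correspond to runs of an automaton that keeps the class in its state and the level in a counter. Each step changes the counter by at most one, and may test its old and new value for zero. An edge from $(a,k)$ to $(b,k')$ with $|k-k'|\ge2$ is simulated through an auxiliary state with a loop. This state stores $a$, $b$, the direction, and whether $k=0$. One further bit records whether a marked edge has been used. The automaton has $s=O(m^2)$ states.

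Take a shortest run from $v$ with the bit unset to $v$ with the bit set. Suppose that its counter exceeds $s^2$, and fix a moment at which the counter is maximal. For each $j\in[1,s^2+1]$, consider the last visit to value $j$ up to that moment and the first visit from that moment on. Two values $j<j'$ give the same pair of states.

Replace the part of the run between the visits for $j$ with the part between the visits for $j'$, lowered by $j'-j$. The lowered part has only positive counter values, so the result is a valid run. It is shorter, which is a contradiction. Hence all levels are at most $s^2$, and $H=(s^2+2)B$ suffices by (E3). ∎

### B.3 Growth

*Proof of Theorem 2.* Lemma 5, with all edges of the graphs $G_h$ marked, gives $H$. Productions remain productions when entries are replaced by $*$. A cycle in $G_H$ therefore gives admissible nulls of unbounded depth for all $h\ge H$. From now on, let $G_\infty$ be acyclic.

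**The folded graph.** Let $\Gamma$ have the classes as vertices. It has an *arc* from $a$ to $b$ of *weight* $\delta\in\mathbb Z$ if $(a,k)\to(b,k+\delta)$ holds in $G_\infty$ for positive $k$ and $k+\delta$. By (E1), the choice of $k$ does not matter. An arc is *internal* if its ends lie in the same strongly connected component of $\Gamma$. An edge of $G_\infty$ is *internal* if both its levels are positive and its arc is internal. Consider two conditions.

- **(C1)** Some class is the target of two distinct internal arcs, or is the target of an internal arc and has arity at least two.
- **(C2)** There is a fork $(u,u',v)$ such that $u\to v$ and $u'\to v$ are internal.

Clearly, (C2) implies (C1). We will show that $P$ has type 2 if (C2) holds, type 1 if only (C1) holds, and type 0 otherwise. The three growth rates exclude one another.

Both conditions are decidable. By (E2), the arcs with $|\delta|\le3$ determine the components and (C1). In a fork with positive levels, elasticity lets us remove one of any two consecutive unoccupied levels. This preserves classes and positivity, and leads to levels at most 5. By (E3), both conditions can thus be read off the edges and forks of $G_{7B}$.

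**Lower bounds.** Let $b$ be the target class in (C1) or (C2). Extend each of the one or two internal arcs involved to a closed walk at $b$ that ends with this arc. Let $w$ and $w'$ be the weights of these walks, with $w'=w$ if there is only one.

No nonempty closed walk of $\Gamma$ has weight zero, since it would lift to a closed walk of $G_\infty$ at a sufficiently high level. Moreover, $w$ and $w'$ have the same sign. Otherwise, $|w'|$ copies of the first walk and $|w|$ copies of the second would have total weight zero.

Let $\gamma$ bound the absolute weights of all suffixes of the walks, and put

$$I=[\gamma+1,\ \lfloor h/B\rfloor-\gamma-2].$$

For $k\in I$, the walks lift to paths from $(b,k-w)$ and $(b,k-w')$ to $(b,k)$. By (E1) and (E3), these paths lie in $G_h$. In case (C2), their last edges also form a fork of $G_h$.

Let $x_k$ count the admissible nulls with top $(b,k)$. Since $b$ has positive arity and $d\ge2$, we have $x_k\ge2$ for $k\in I$. A path from $u$ to $v$ maps admissible nulls with top $u$ injectively to admissible nulls with top $v$, by filling all other arguments with a fixed constant. For $k\in I$, we therefore obtain:

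- $x_k\ge x_{k-w}\cdot x_{k-w'}$ in case (C2), as the two places of the fork are filled independently;
- $x_k\ge x_{k-w}+x_{k-w'}$ if $b$ has arity one and two internal arcs, as the last edges of the two paths start in different vertices;
- $x_k\ge2x_{k-w}$ if $b$ has arity at least two, as a second argument can be any constant.

Traverse $I$ upwards if the weights are positive, and downwards otherwise. Put $\omega=\max(|w|,|w'|)$. By induction on $i$, every $k\in I$ at distance at least $i\omega$ from the starting end satisfies $x_k\ge2^{2^i}$ in case (C2), and $x_k\ge2^{i+1}$ in case (C1). Since $|I|=\Omega(h)$, the lower bounds follow.

**Upper bounds.** Let $\ell\ge1$ bound all arities. The graph $G_h$ has at most $L=|Q|(h+1)$ vertices, so at most $(L+d+1)^s$ terms have $s$ or fewer symbols. By acyclicity, admissible nulls have depth at most $L$, and hence $2^{O(h)}$ symbols. This gives the upper bound for type 2.

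For the other types, we first show that a path in $G_\infty$ has at most $M=m^2+2m$ edges that are not internal. The path repeats no vertex, so it visits level 0 at most $m$ times. At most $2m$ of its edges touch these visits. The remaining edges form at most $m+1$ segments. Each segment projects to a walk in $\Gamma$, which changes its component at most $m-1$ times. This proves the bound $M$.

Suppose that (C2) fails, and view an admissible null as a tree. Each node has at most one child attached by an internal edge. The internal edges therefore partition the function nodes into downward paths, which we call *chains*. A chain has at most $L$ nodes, and at most $\ell L$ chains or constants are attached directly below it. Every branch meets at most $M+1$ chains. So the tree has $h^{O(1)}$ symbols, which gives the upper bound for type 1.

Finally, suppose that (C1) fails. Then the target of an internal edge has arity one and no other incoming internal edge. Hence a chain is determined by its first vertex and its length, which leaves at most $L^2$ possibilities. Only its last node has children outside the chain, and there are at most $\ell$ of them. The tree thus consists of at most $(\ell+1)^{M+2}$ chains and constants, and it is determined by listing these in preorder. Therefore

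$$N_P(h,d)\le(L^2+d+1)^{(\ell+1)^{M+2}},$$

which is the bound for type 0. ∎

## C Notes on complexity

### C.1 BCQ answering

*Proof of Theorem 3.* A fixed program has polynomially many $h$-instances. We store each null as a function symbol with pointers to its arguments. The numbers of possible facts and matches are polynomial in $h$ and the number of terms. So the chase can be computed, and a fixed query evaluated, in time polynomial in the input size and $N_P(h,d)$. Theorem 2 gives the three upper bounds.

Let $P\in\mathbf L^+_{\mathsf{LWA}}$ be local and metric. By the proof of Theorem 1(2), a walk of length $j$ in $G_h(P)$ gives a walk with $j$ special edges in $W_h(P)$. Erasing time gives such a walk in a fixed graph without cycles through special edges. Hence $j$ is bounded independently of $h$. Admissible nulls thus have bounded size, and $P$ has type 0.

Hardness for type 0 is inherited from the PTime-hard data complexity of Datalog (Dantsin et al. 2001).

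For the other types, we use the construction of Urbani et al. (2022, Appendix C), which follows Calì, Gottlob, and Pieris (2010). It has two parts. The first builds a linear order with $2^{2^h}$ elements at time $h$. The second is a fixed set of rules without existential variables or arithmetic, whose heads use only new predicates. Given a linear order with $e$ elements, it simulates $e-1$ steps of a deterministic Turing machine on the empty tape, reading the transition table from the data stream.

Their program is local, metric, and TLWA over all timelines. It creates doubly exponentially many nulls, so it has type 2. Their 2ExpTime-hardness result therefore covers this type.

For type 1, we replace the first part by the following rules, where $@$ distributes over conjunctions and each body except the first also contains $U{=}T{+}1$:

$$\begin{aligned}
\top&\to @_0(\mathsf{el}(c)\wedge\mathsf{min}(c)\wedge\mathsf{max}(c))\\
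@_T\mathsf{el}(X)&\to\exists Y,Z.\,@_U(\mathsf{ch}(X,Y,Z)\wedge\mathsf{el}(Y)\wedge\mathsf{el}(Z)\wedge\mathsf{succ}(Y,Z))\\
@_T\mathsf{min}(X)\wedge @_U\mathsf{ch}(X,Y,Z)&\to @_U\mathsf{min}(Y)\\
@_T\mathsf{max}(X)\wedge @_U\mathsf{ch}(X,Y,Z)&\to @_U\mathsf{max}(Z)\\
@_T\mathsf{succ}(X,X')\wedge @_U(\mathsf{ch}(X,Y,Z)\wedge\mathsf{ch}(X',Y',Z'))&\to @_U\mathsf{succ}(Z,Y').
\end{aligned}$$

By induction, $\mathsf{el}$ holds for $2^t$ linearly ordered elements at time $t$. The program thus decides acceptance within $2^h-1$ steps for $h$ in unary, which is ExpTime-hard.

The program is local and metric. No rule copies a frontier variable into $\mathsf{el}$, so every edge of $G_h$ leads from some stamp $t$ to $t+1$, and the program is TJA over all timelines. All vertices have arity one, so (C2) fails. As there are exponentially many nulls, the type is 1. ∎

### C.2 TLWA over all timelines

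*Proof of Theorem 4.* Let $Q$ be the set of predicate arguments $\langle p,i\rangle$, and mark the special edges of $W_h(P)$. Each relation required in Lemma 5 is a finite union of projections of systems of constraints $x-y\le e$ over $\mathbb N$. Here $x$ and $y$ are variables (including $h$) or the number 0. Each system has at most $k=O(|P|)$ variables, and $|e|\le K$, where $K$ is the sum of all numbers in $P$. We claim that these relations are $B$-elastic for $B=(k+1)(K+1)$.

Consider a solution, and an interval of $K+1$ numbers that contains no value of a variable. Call the variables above it *upper*. Call the other variables and the number 0 *lower*. If $x$ is upper and $y$ is lower, then $x-y>K$, so the system has no constraint $x-y\le e$. Any constraint $y-x\le e$ holds as long as $x-y\ge K$. Thus adding 1 to all upper variables, or subtracting 1 from them, gives another solution.

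Every interval of at least $B$ numbers contains such a subinterval, by the pigeonhole principle. An interval that avoids the projected coordinates can therefore be stretched from length $B$ to $2B$, or shrunk from $2B$ to $B$, one unit at a time. Elasticity is preserved under unions, so the claim follows.

Lemma 5 now gives $H'\le2^{O(|P|)}$. A cycle through a special edge of $W_{H'}(P)$ can be guessed edge by edge, with times and witnessing assignments written in binary. By Savitch's theorem, the problem is in PSpace.

For hardness, we use *bounded one-counter automata*. Such an automaton has a bound $b$ and transitions $(l,p,g_1,g_2,l')$, with all numbers in binary. A transition leads from $(l,c)$ to $(l',c+p)$ if $g_1\le c\le g_2$ and $0\le c+p\le b$. Deciding whether $(l_0,0)$ reaches a given $(l_f,c_f)$ is PSpace-complete (Fearnley and Jurdziński 2013). For each transition, take the rule

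$$@_T\,l(X)\wedge g_1{\le}T\wedge T{\le}g_2\wedge U{=}T{+}p\wedge U{\le}b\to @_U\,l'(X),$$

with $T=U+|p|$ in place of $U=T+p$ if $p<0$. Add the rule

$$@_{c_f}l_f(X)\to\exists Z.\,@_0\mathsf{link}(X,Z)\wedge @_0l_0(Z).$$

Some $W_h$ has a cycle through a special edge iff $(l_f,c_f)$ is reachable. Since PSpace is closed under complement, hardness follows. ∎

This program is also local. Its graph $G_\infty$ has a single vertex, which has a loop iff $(l_f,c_f)$ is reachable. So TJA over all timelines is PSpace-hard for local metric programs.

### C.3 Undecidability

*Proof of Theorem 5.* It is undecidable whether a deterministic two-counter machine $\mathcal M$, started in state $q_0$ with both counters zero, reaches its halting state $q_f$ (Minsky 1967).

(1) Represent the counter values $i,j$ by the time point $2^i3^j$. An increment is $U=2T$ or $U=3T$, and a decrement is $T=2U$ or $T=3U$. A successful zero test is $U=T$ together with $T=2V+1$ for the first counter, or with one of $T=3V+1$ and $T=3V+2$ for the second. With auxiliary variables, each of these conditions is a conjunction $\varphi(T,U)$ of arithmetic atoms. For each transition from $q$ to $q'$, take the corresponding rules $@_Tq(X)\wedge\varphi(T,U)\to @_Uq'(X)$. Add the rule

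$$@_Tq_f(X)\to\exists Z.\,@_0\mathsf{link}(X,Z)\wedge @_1q_0(Z).$$

The program is local and separable. Each of TJA and TLWA fails over $[0,h]$ exactly if $\langle q_0,1,1\rangle$ reaches a position of $q_f$ by normal edges. This happens for some $h$ iff $\mathcal M$ halts. By Theorem 1, the same holds for non-termination.

(2) and (3). Let $\mathsf{conf}(X,q,I,J,S)$ abbreviate $@_I\mathsf a(X)\wedge @_J\mathsf b(X)\wedge @_Sq(X)$, where $S$ counts steps. A transition $e$ from $q$ to $q'$ is described by a conjunction $\varphi_e$ of metric atoms that tests $I,J$ and determines their new values $I',J'$. Put

$$\beta_e=\mathsf{conf}(X,q,I,J,S)\wedge\varphi_e\wedge S'{=}S{+}1,\qquad \eta_e=\mathsf{conf}(Z,q',I',J',S').$$

Both programs contain the *reset rule*

$$@_Sq_f(X)\to\exists Z.\,@_0\mathsf{link}(X,Z)\wedge\mathsf{conf}(Z,q_0,0,0,0).$$

For (2), add $\beta_e\to\exists Z.\,@_0\mathsf{link}_e(X,Z)\wedge\eta_e$ for each $e$. This program is metric and separable. For (3), add instead

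$$\beta_e\to\exists Z.\,@_0\mathsf{link}_e(X,Z)\qquad\text{and}\qquad @_0\mathsf{link}_e(X,Z)\wedge\beta_e\to\eta_e.$$

This program is metric and guarded. It is local because its existential heads have no time variables.

In both programs, every null has one argument, its *parent*. A null created by the reset rule carries only the initial configuration. Any other null obtains its unary facts only from its parent, through $\beta_e$ and $\eta_e$ for a single transition $e$. For every input on $[0,h]$, this has two consequences.

First, the earliest state fact of a non-reset null is later than the earliest state fact of its parent. A line of descent therefore has at most $h$ consecutive non-reset nulls. Second, each descendant of a reset null carries exactly one configuration, and this configuration is reachable in $\mathcal M$.

If $\mathcal M$ does not halt, no line of descent contains two reset nulls. All nulls then have depth at most $2h+1$, and the chase terminates. If $\mathcal M$ halts within $h$ steps, the input on $[0,h]$ with the single fact $q_f(c)$ at time 0 makes the chase repeat the run forever with new nulls.

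Finally, for the separable program in (2), termination for all inputs is equivalent to TJA by Theorem 1. ∎
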